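# The Fundamental Problem of Causal Fairness Analysis Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the doctrine of disparate impact, the legality of a disparity depends on which covariates carry it. Plečko and Bareinboim formalized the resulting task as the Fundamental Problem of Causal Fairness Analysis (FPCFA). It asks for a decomposition of the disparity into identifiable measures, each of which vanishes when its mechanism is absent. They solved it for a model in which confounders and mediators are treated as two blocks. We ask for which causal diagrams it can be solved when the covariates are split into permitted and prohibited ones, and prove that no algorithm can answer this question. The result holds for strictly positive distributions, for a protected attribute with no causal effect, and with no hidden confounder acting directly on the attribute or the outcome. The solvable instances are not even recursively enumerable. Hence, unlike the identification of causal and path-specific effects, the FPCFA has no complete graphical criterion and no complete calculus. We also give a complete graphical criterion for the diagrams in which no arrow lies inside a confounded component.

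## 1. Introduction

Suppose a lender approves one group of applicants less often than another. A court may accept some covariates as a *business necessity* and reject others. Someone must then say how much of the disparity belongs to each set. At the very least, a set of covariates that plays no role in connecting group membership to the decision should receive no share.

Plečko and Bareinboim (2022) turned this requirement into a mathematical problem, the FPCFA. Given a causal diagram, a protected attribute $X$ and an outcome $Y$, one seeks measures with three properties. They must *decompose* the total variation

$$\mathrm{TV}=P(y\mid x_1)-P(y\mid x_0).$$

They must be *admissible*, so that each vanishes when its mechanism is absent. Finally, they must be *identifiable* from observational data. For the Standard Fairness Model, direct, indirect and spurious effects form a solution. Section 6 of that work observes that business necessity calls for more, namely arbitrary diagrams and a separation of permitted from prohibited covariates. This paper studies when that is possible.

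### Prior work & challenges

The main identification questions of causal inference have complete answers. Algorithms decide the identifiability of interventional distributions (Tian and Pearl, 2002; Huang and Valtorta, 2006; Shpitser and Pearl, 2006) and of counterfactuals (Shpitser and Pearl, 2008). Graphical criteria settle path-specific effects (Avin et al., 2005; Shpitser, 2013).

Less is known about spurious variations. Zhang and Bareinboim (2018) decompose a covariance along open paths using counterfactuals. Plečko and Bareinboim (2023) decompose the spurious effect by its exogenous sources, give sufficient conditions for identifying the terms, and leave an algorithmic treatment to future work.

These results concern particular measures, whereas the FPCFA allows any. The difference matters. For example, Díaz (2024) constructs identifiable path measures that respect null hypotheses in a diagram where natural effects are not identifiable. A complete theory would have to recognize the diagrams for which *some* solution exists. We show that there is no such theory.

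The closest undecidability results concern the implication of conditional independences (Li, 2023; Kühne and Yashfe, 2022), in particular from two given Bayesian networks (Li, 2024). Those constructions use functional dependencies, which strict positivity excludes. There is also a more basic difference. A null hypothesis in the FPCFA does not specify a graph. It only forbids certain open paths, so a model may choose which edges to drop and may keep every edge that lies on no open path. Most of our work goes into removing this freedom.

### 1.1 Contributions

Sec. 2 fixes the causal background and Sec. 3 states the FPCFA for general diagrams. Our results are the following.

1. We prove that solvability of the FPCFA is undecidable, already for a partition of the covariates into two sets (Thm. 9, Sec. 5). It follows that no sound proof system certifies all solvable instances (Cor. 10).
2. We give a necessary and sufficient graphical criterion when no arrow lies inside a confounded component (Thm. 7, Sec. 4). It applies to any collection of path sets, causal or spurious.

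The longer proofs are in Appendix A.

## 2. Foundations: Models and Diagrams

**Definition 1 (Semi-Markovian models).** We consider recursive structural causal models (SCMs) with finite-valued endogenous variables. The exogenous variables are mutually independent, and each may feed several mechanisms. The diagram $\mathcal G(\mathcal M)$ has an arrow $u\to v$ if $u$ is an argument of $f_v$, and an edge $u\leftrightarrow v$ if $f_u$ and $f_v$ share an exogenous argument.

For a diagram $\mathcal G$ containing $X$ and $Y$, let $\Omega^{\mathcal G}$ be the class of SCMs whose diagram is a subgraph of $\mathcal G$, whose observational distribution is strictly positive, and in which $X$ and $Y$ are binary. The other vertices are *covariates*.

As usual in nonparametric identification, the state spaces of the covariates are not fixed. Every vertex counts as its own ancestor, and a set is *ancestral* if it contains the parents of its members. A *c-component*, or confounded component, is a connected component of the bidirected edges. An *open path* is a collider-free path between $X$ and $Y$. A *sign* is a $\pm1$-valued variable, and densities are taken with respect to the uniform distribution.

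**Lemma 2 (Separation and connection).**

(a) *Let $S=S'\sqcup S''$ be ancestral in $\mathcal G(\mathcal M)$, and let $N\subseteq S'$. If every edge between $S'$ and $S''$ is an arrow from $N$ into $S''$, then $S''\perp S'\setminus N\mid N$.*

(b) *Let $T_1,T_2$ be disjoint nonempty sets. If the graph induced on the ancestors of $T_1\cup T_2$ is connected, then it contains a collider-free path from $T_1$ to $T_2$.*

*Proof.* (a) The set $S'$ is a function of the exogenous variables that feed it. The set $S''$ is a function of $N$ and of other exogenous variables.

(b) If the two ancestor sets meet, take directed paths of minimal total length from a common ancestor. Otherwise an edge joins the two sets, and it must be bidirected. Extend it by a directed path on each side. ∎

We use two devices for building models. Both are variants of the parity constructions of Shpitser and Pearl (2006).

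**Sharing.** Take a tree of bidirected edges, and suppose each vertex $v$ has computed a sign $\sigma_v$, equal to $1$ by default. Place a fresh fair sign on each edge. Let $v$ output $\sigma_v$ times the signs on its incident edges. The outputs are then uniform subject to having product $\prod_v\sigma_v$.

**Channels.** Write $u\Rightarrow v$ for the pair of edges $u\to v$ and $u\leftrightarrow v$. Give $u$ an extra coordinate, its *cipher*, with values in a finite abelian group. Set the cipher equal to a message computed by $u$ plus a fresh uniform pad shared with $v$. Then $v$ recovers the message, while the cipher is uniform and independent of all other observed coordinates.

## 3. The FPCFA for General Diagrams

**Definition 3 (Path criteria).** For a set $\Pi$ of open paths of $\mathcal G$, let $Q_\Pi(\mathcal M)=1$ if $\mathcal G(\mathcal M)$ contains a path of $\Pi$, and $Q_\Pi(\mathcal M)=0$ otherwise. For a set $B$ of covariates, $\Pi(B)$ denotes the set of open paths that visit $B$.

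Direct, indirect and spurious discrimination correspond to the edge $X\to Y$, the longer directed paths, and the back-door paths. A business necessity set $B$ corresponds to the two path sets $\Pi(B)$ and $\Pi(B^c)$, where $B^c$ consists of the remaining covariates.

**Definition 4 (FPCFA, after Plečko and Bareinboim, 2022).** A *solution* of the instance $(\mathcal G;\Pi_1,\dots,\Pi_k)$ is a list of real functions $\mu_1,\dots,\mu_k$ of the observational distribution such that, throughout $\Omega^{\mathcal G}$:

1. $\mathrm{TV}=f(\mu_1,\dots,\mu_k)$ for some $f$ with $f(0,\dots,0)=0$;
2. $Q_{\Pi_i}(\mathcal M)=0$ implies $\mu_i=0$, for each $i$.

The original problem also asks that the measures be as powerful as possible. That is a choice among solutions, and we study the prior question of whether any exists.

Call a distribution *ambiguous* if $\mathrm{TV}\ne0$ and, for every $i$, it is generated by some model in $\Omega^{\mathcal G}$ with $Q_{\Pi_i}=0$. In words, there is a disparity, but each mechanism has an explanation of the data that clears it.

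**Lemma 5 (Solvability).** *An instance has a solution if and only if it has no ambiguous distribution. In that case it has a solution with $\mathrm{TV}=\sum_i\mu_i$.*

*Proof.* At an ambiguous distribution every admissible $\mu_i$ vanishes, which contradicts property 1. Suppose there is none. Given $P$ with $\mathrm{TV}\neq 0$, take the first $i$ for which no model with $Q_{\Pi_i}=0$ generates $P$, and put $\mu_i(P)=\mathrm{TV}$. Set all other values to zero. ∎

**Example 1 (Two explanations of one disparity).** Let $Z_1,Z_2$ be the parents of $X$, and let $Z_3,Z_4$ be the parents of $Y$. Add the cycle

$$Z_1\leftrightarrow Z_3\leftrightarrow Z_4\leftrightarrow Z_2\leftrightarrow Z_1,$$

and take $B=\{Z_1,Z_3\}$. Let the $Z_i$ be signs with density $1+\frac12z_1z_2z_3z_4$. Let $X$ and $Y$ be noisy copies of $Z_1Z_2$ and $Z_3Z_4$, so that $\mathrm{TV}\neq0$.

By sharing, any spanning tree of the cycle generates this distribution. Without $Z_2\leftrightarrow Z_4$, the only open path runs inside $B$. Without $Z_1\leftrightarrow Z_3$, it runs inside $B^c$. The instance therefore has no solution. $\square$

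## 4. Solving the FPCFA without Arrows inside c-Components

Suppose no arrow of $\mathcal G$ joins two vertices of the same c-component. Every interventional distribution is then identifiable. Example 1 shows that this does not suffice for the FPCFA. The next definition describes exactly what can go wrong.

**Definition 6 (Obstruction).** An *obstruction* is a list of subgraphs $\mathcal G_1,\dots,\mathcal G_k$ of $\mathcal G$, on a common vertex set containing $X$ and $Y$, such that:

1. they have the same c-components;
2. for each vertex $v$ and each of these c-components $J$, either all or none of them have an arrow from $v$ into $J$;
3. they are connected, and each of their covariates has a child;
4. $\mathcal G_i$ contains no path of $\Pi_i$, for each $i$.

**Theorem 7 (Graphical criterion).** *If no arrow of $\mathcal G$ lies inside a c-component, then the FPCFA has a solution if and only if there is no obstruction.*

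**Corollary 8.** *Suppose in addition that the bidirected edges form a forest and that no vertex has two children in one c-component. Then the FPCFA has a solution if and only if every open path belongs to some $\Pi_i$.*

*Proof.* Conditions 1 and 2 now force the graphs of an obstruction to coincide. By Lem. 2(b) this common graph has an open path, and by condition 4 the path belongs to no $\Pi_i$. Conversely, $k$ copies of such a path form an obstruction. ∎

**Example 2 (COMPAS).** In the COMPAS diagram of Plečko and Bareinboim (2022), the only bidirected edges join race to age and to gender. None of these three variables has a parent. By Cor. 8, the disparity can be divided among any path sets that cover all open paths. The same holds for every Markovian diagram. $\square$

## 5. Business Necessity in Arbitrary Diagrams

One might hope to extend Thm. 7 to all diagrams by enlarging the list of obstructions. Our main result rules this out.

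**Theorem 9 (Undecidability of the FPCFA).** *From a Turing machine one can compute a diagram $\mathcal G$ and a partition $B_1\sqcup B_2$ of its covariates. In $\mathcal G$, the vertices $X$ and $Y$ have no children and no bidirected edges. The instance $(\mathcal G;\Pi(B_1),\Pi(B_2))$ has the following properties.*

(a) *If the machine halts on the empty input, there is no solution. The ambiguous distribution is generated by models in which each exogenous variable feeds at most two mechanisms.*

(b) *If the machine does not halt, there is a solution with $\mathrm{TV}=\mu_1+\mu_2$. For every choice of state spaces, these measures are continuous and semialgebraic.*

In words, the disparity in these diagrams is known to be entirely spurious, and the only difficulty is to divide it between two sets of covariates. The conclusion is the same whether one allows arbitrary measures or insists on additive and continuous ones.

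**Corollary 10 (No complete calculus).** *The solvable instances are not recursively enumerable. Hence no effectively checkable graphical condition characterizes them, and no sound proof system with effectively checkable proofs certifies all of them.*

*Proof.* An enumeration of the solvable instances would enumerate the non-halting machines. ∎

The rest of this section describes the construction.

### 5.1 Computation by conditional independence

**Definition 11 (Stack system).** A *stack system* consists of:

- disjoint finite digraphs $Z^1,Z^2$, without loops or 2-cycles, whose vertices are called *symbols*;
- start symbols $A_0\in Z^1$ and $A_0'\in Z^2$ with no incoming arcs;
- a set of *valid* pairs, each with one symbol from each digraph, which includes $\{A_0,A_0'\}$.

For an arc $e=(A,C)$ of either digraph, let $R_e$ be the set of symbols of the other digraph that are valid with both $A$ and $C$. We require that no arc has both ends in $R_e$.

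A *configuration* is a pair $(u,u')$ of directed walks from $A_0$ and $A_0'$ whose last symbols, the *tops*, form a valid pair. Two configurations are *adjacent* if one arises from the other by appending a symbol to one walk. Let $\Gamma$ be the connected component of $(A_0,A_0')$. We write $Z=Z^1\cup Z^2$, and $|u|$ for the number of arcs of $u$.

**Lemma 12 (Simulation).** *From a Turing machine one can compute a stack system with the following property. If the machine halts, $\Gamma$ is finite. Otherwise both $|u|$ and $|u'|$ are unbounded on $\Gamma$.*

We now regard every symbol as a random variable.

**Lemma 13 (Decay).** *Let $Z$ and a further variable $\beta$ have a strictly positive joint distribution on finite state spaces. Suppose that for every arc $e=(A,C)$ and every $A'\in R_e$,*

$$A'\perp(A,C)\qquad\text{and}\qquad(\beta,A')\perp A\mid C. \tag{1}$$

*If both $|u|$ and $|u'|$ are unbounded on $\Gamma$, then $\beta\perp(A_0,A_0')$.*

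In words, an infinite computation forces a dependence to pass through arbitrarily many noisy steps, and so destroys it.

### 5.2 The rule diagram

We first impose each relation in (1) on a separate variable. Number the arcs $e_2,\dots,e_m$.

**Definition 14 (Rule diagram).** The diagram $\mathcal H$ has parentless *roots* $Z\cup\{K,a\}$ and childless *heads* $g_1,\dots,g_{m+1}$. Any two roots are joined by a bidirected edge, except for the valid pairs and the pairs consisting of $K$ and a symbol. The head $g_j$ has the parents listed below, and a bidirected edge to every other vertex outside the set $E_j$.

| Head | Parents | $E_j$ |
|---|---|---|
| $g_1$ | $A_0,A_0'$ | $a,A_0,A_0'$ |
| $g_j$, where $e_j=(A,C)$ | $C,K$ | $a,A,C,K$ |
| $g_{m+1}$ | $a$ | $a$ |

**Lemma 15 (Finite computations are realizable).** *If $\Gamma$ is finite, there is an SCM compatible with $\mathcal H$, with an exogenous fair sign $\pi$ feeding only $a$, such that:*

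1. *each exogenous variable feeds at most two mechanisms, and the shared ones are finite-valued;*
2. *the joint law $P^\circ$ of $\pi$ and the endogenous variables is strictly positive;*
3. *the sequence $(Z,K,a),g_1,g_2,\dots,g_{m+1}$ is a Markov chain;*
4. *$g_{m+1}$ is a sign, and $\mathbb E[\pi g_{m+1}]>0$.*

### 5.3 The full diagram

Put $Z^+=Z\cup\{K\}$. The covariates of $\mathcal G$ are $Z^+$, the vertices $a,g_1,\dots,g_m,c_1,\dots,c_m$, and a set of *pins*. The parents of $X$ are the *left* pins, and the parents of $Y$ are the *right* pins. There are no other edges at $X$ or $Y$. Among the pins, $l_0,\dots,l_m$ are left, and $r_0,\dots,r_m,b$ are right.

**Rule edges.** These reproduce $\mathcal H$, with $b$ in the role of $g_{m+1}$.

- Keep the bidirected edges of $\mathcal H$ between roots.
- Add $a\to b$, and add $v\leftrightarrow b$ for all $v\in Z^+\cup\{g_1,\dots,g_m\}$.
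- For $1\le j\le m$, add $c_j\Rightarrow g_j$. Add $D\to c_j$ for each parent $D$ of $g_j$ in $\mathcal H$. Add $v\leftrightarrow c_j$ for each $v\in(Z^+\setminus E_j)\cup\{g_1,\dots,g_{j-1}\}$.

**Relay edges.** Add $D\to l_0$ for all $D\in Z^+$, add $l_0\Rightarrow a$, and add the chain

$$l_0\Rightarrow r_0\Rightarrow g_1\to l_1\Rightarrow r_1\Rightarrow g_2\to\cdots\Rightarrow g_m\to l_m\Rightarrow r_m\leftrightarrow b .$$

**The frame.** Choose $n\ge2$ and surjections

$$\mathbb Z_n\ni i\mapsto D_i\in Z^+,\qquad \mathbb Z_n\ni i\mapsto\lambda_i\in\{l_0,\dots,l_m,r_0,\dots,r_{m-1}\}.$$

Let $I$ be the set of $i$ for which $\lambda_i$ is a left pin.

The remaining pins come in *pairs* $\mathsf t=\{\mathsf t^1,\mathsf t^2\}$. The two members of a pair are on the same side and are joined by $\mathsf t^1\leftrightarrow\mathsf t^2$. For $k=1,2$, a *$k$-edge* $\mathsf s\mathsf t$ is the edge $\mathsf s^k\leftrightarrow\mathsf t^k$. In the table, $i$ ranges over $\mathbb Z_n$ unless restricted.

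| Part of the frame | Members |
|---|---|
| Left pairs | $\mathsf p_i,\ \mathsf s_i,\ \mathsf w,\ \mathsf h,\ \mathsf k$, and $\mathsf f_i$ for $i\in I$ |
| Right pairs | $\mathsf q_i,\ \mathsf e_i,\ \mathsf z,\ \mathsf o$ |
| 1-edges | $\mathsf p_i\mathsf q_i,\ \mathsf q_i\mathsf s_i,\ \mathsf q_0\mathsf h,\ \mathsf q_0\mathsf k,\ \mathsf h\mathsf o$, and $\mathsf h\mathsf e_i$ for $i\in I$ |
| 2-edges | $\mathsf q_i\mathsf p_{i+1},\ \mathsf p_{i+1}\mathsf e_i,\ \mathsf o\mathsf s_i,\ \mathsf o\mathsf w,\ \mathsf o\mathsf k,\ \mathsf h\mathsf z$, and $\mathsf e_i\mathsf f_i$ for $i\in I$ |

Every 1-edge and every 2-edge joins a left pin to a right pin. The frame is attached to the rest of the diagram by three groups of edges:

- **(F1)** $\mathsf s_i^1\leftrightarrow D_i$ for all $i$, and $D\Rightarrow\mathsf w^1$ for all $D\in Z^+$.
- **(F2)** $\mathsf h^2\leftrightarrow a$ and $\mathsf k^2\leftrightarrow a$.
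- **(F3)** $\mathsf f_i^1\leftrightarrow\lambda_i$ for $i\in I$; $\mathsf e_i^1\leftrightarrow\lambda_i$ for $i\notin I$; $l_j\leftrightarrow\mathsf w^1$ for $j\le m$; and $r_j\leftrightarrow\mathsf z^1$ for $j<m$.

**The partition.** The set $B_2$ consists of $a,b,c_1,\dots,c_m$ and all the pins $\mathsf t^2$. The set $B_1$ consists of the other covariates.

The diagram is acyclic. The order $Z^+,l_0,a,r_0,c_1,g_1,l_1,r_1,\dots,r_m,b$, followed by the frame, $X$ and $Y$, is topological.

The parts work together as follows. An ambiguous distribution has one explanation whose open paths stay in $B_1$ and another whose open paths stay in $B_2$. The frame forces the first to send the disparity through every $g_j$ in turn. It forces the second to impose one rule on each $g_j$. The end of the relay then obeys all the rules at once. By Lem. 13, it can carry the disparity only if the machine halts.

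## 6. Conclusions

Admissibility is a weak demand on an attribution of disparity, since it only says that an absent mechanism receives no blame. Even so, whether it can be met from observational data is undecidable. Any sound algorithm for business necessity analysis on all semi-Markovian diagrams must therefore fail on some solvable instances. Complete methods require a restriction, such as the one in Thm. 7.

The diagrams of Thm. 9 are large, and the theorem does not make any particular applied diagram hard. It uses the standard convention that state spaces are unrestricted. It also concerns sets of covariates, where a path that visits both sets may be charged to either. We do not settle the variant with disjoint path sets on arbitrary diagrams.

## Appendix A. Proofs

### A.1 Proof of Thm. 7

We apply Lem. 5 in both directions.

**An ambiguous distribution yields an obstruction.** Let $\mathcal M_1,\dots,\mathcal M_k$ generate an ambiguous $P$, with $Q_{\Pi_i}(\mathcal M_i)=0$. For a set $J$, let $q_J$ be the law of $J$ under intervention on all other variables.

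Tian and Pearl (2002) show that $P=\prod_Dq_D$, the product being over the c-components $D$ of $\mathcal G$, and that each $q_D$ is determined by the positive distribution $P$. No arrow lies inside $D$. Hence, for $J\subseteq D$, the kernel $q_J$ is a margin of $q_D$ and is the same in all the models.

We maintain a vertex set $S\ni X,Y$ and a partition of $S$ into blocks, each inside a c-component of $\mathcal G$. The invariant is that $P_S=\prod_Jq_J$, with every factor depending only on variables in $S$. Start with the c-components of $\mathcal G$, and apply the following steps as long as possible.

- If a block $J$ is not connected by the bidirected edges that some $\mathcal G(\mathcal M_i)$ has inside it, split it into its components. The kernel $q_J$ is the product of the corresponding margins.
- If a covariate $v\in S$ affects no factor $q_J$ with $v\notin J$, sum it out of its own block.

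Both steps preserve the invariant, and the process stops.

Let $\mathcal G_i$ have vertex set $S$. Give it the bidirected edges of $\mathcal G(\mathcal M_i)$ inside blocks. Give it also the arrows of $\mathcal G(\mathcal M_i)$ from $v$ into $J$ whenever $q_J$ depends on $v\notin J$. In that case every model has at least one such arrow. Conditions 1, 2 and 4 follow, and every covariate has a child.

Every vertex is thus an ancestor of $X$ or $Y$. If $\mathcal G_i$ were disconnected, then $X$ and $Y$ would lie in different components. The factorization would give $X\perp Y$, a contradiction.

**An obstruction yields an ambiguous distribution.** Call the common c-components *blocks*. Call $(v,J)$ a *link* if there are arrows from $v$ into the block $J$. A link joins the block of $v$ to $J$, and these two blocks are distinct.

Let $\Lambda$ be the graph on the blocks formed by the links that start at covariates. Following children from any covariate leads to $X$ or $Y$. So $\Lambda$ is either connected or has two components, one containing $X$ and one containing $Y$. In the second case, condition 3 gives a link from $X$ into the component of $Y$, or the reverse. By symmetry assume the former, and retain that one link. Discard all other links from $X$ and $Y$.

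Let $X$ and $Y$ be signs. Give each covariate of the obstruction one sign for each of its links. The retained link, if any, carries $X$. For a block $J$, let $\chi_J$ be the product of all signs of its members and all signs carried into it. Consider the positive density

$$\prod_J\big(1+\tfrac12\chi_J\big),$$

with the vertices outside the obstruction independent and uniform.

Each $\mathcal G_i$ generates this density. In each block, let one child read each incoming sign, and let one member also supply a private sign of mean $1/2$. Apply sharing along a spanning tree of the block. Each member then draws its own signs uniformly, subject to their product being its output.

Each sign of a covariate occurs in exactly two of the $\chi_J$. After expanding the product and averaging out the covariates, only unions of components of $\Lambda$ remain. The density of $(X,Y)$ is therefore $1+cxy$ or $(1+c'x)(1+cxy)$, with $c,c'\in(0,1)$. In both cases $\mathrm{TV}\neq0$. ∎

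### A.2 Proofs of Lem. 12 and Lem. 13

**Proof of Lem. 12.** Treating a deterministic computation as an undirected rewriting system goes back to Post (1947).

*The program.* Modify the machine so that, between its steps, it extends the visited tape by one cell at each end and returns. Store the visited cells to the left and right of the head in two stacks. Their bottom letters $\bot_1,\bot_2$ are never pushed or popped. A move of the head pushes on one stack and pops at most one letter from the other.

This gives a finite program of the following kind. A state $q$ works on one stack $j(q)$, where it pushes a fixed letter, pops, or is idle. It then reads the top letter $\alpha$ of that stack and passes to the state $\mathrm{next}(q,\alpha)$, halting if this is undefined. After adding idle states and a clock modulo 3, we may assume that:

- consecutive states work on different stacks;
- no two states are successors of each other;
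- the initial state $q_0$ is idle and works on stack 1.

If the machine does not halt, both stacks become arbitrarily high. A push occurs between any two pops. So in a run from any state and any stack contents, the total height never falls more than one below its initial value.

*The symbols.* The digraph $Z^i$ has two kinds of symbols, with heights $h,h_1,h_2\in\mathbb Z_3$.

- *Letters* are pairs $(\alpha,h)$, where $h=0$ if $\alpha=\bot_i$.
- *Controls* are tuples $(q,\alpha,h_1,h_2)$, where $j(q)\ne i$ and $(\alpha,h_i)$ is a letter of $Z^i$.

There are arcs from $(\alpha,h)$ to $(\alpha',h+1)$ for $\alpha'\neq\bot_i$, and from $(\alpha,h_i)$ to $(q,\alpha,h_1,h_2)$.

Let $\kappa=(q,\alpha,h_1,h_2)\in Z^i$ and $j=j(q)$. The *entry letters* of $\kappa$ are the letters of $Z^j$ of height $h_j$. Its *exit letters* are:

- the letter $(\alpha',h_j+1)$, if $q$ pushes $\alpha'$;
- the letters of $Z^j$ of height $h_j-1$, if $q$ pops;
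- its entry letters, if $q$ is idle.

A control $(q',\alpha',h_1',h_2')\in Z^j$ *follows* $\kappa$ if $(\alpha',h_j')$ is an exit letter of $\kappa$, $q'=\mathrm{next}(q,\alpha')$, and $h_i'=h_i$. Declare $\kappa$ valid with its entry letters, its exit letters and its followers.

Finally, let $A_0'=(\bot_2,0)$. Add a symbol $A_0$ to $Z^1$, with a single arc to $(\bot_1,0)$. It is valid only with $A_0'$ and with $\kappa_0=(q_0,\bot_2,0,0)$.

There are no loops or 2-cycles. Every arc starts at a letter or at $A_0$, and the only valid pair of such symbols is $\{A_0,A_0'\}$. Since $(\bot_1,0)$ is not valid with $A_0'$, no $R_e$ contains both ends of an arc. We therefore have a stack system.

*The component $\Gamma$.* Every adjacency is of exactly one of the following types, and we orient it as described.

1. The two initial moves append $\kappa_0$ and then $(\bot_1,0)$.
2. With a control on top of the other stack, a push or pop leads from an entry letter to an exit letter.
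3. A follower of the control on the other stack is appended to an exit letter.
4. A control is removed while one of its followers is on top of the other stack.

Each configuration has at most one outgoing move, and the outgoing moves simulate the program. This proves the claim when the machine does not halt.

If it halts, the moves from $(A_0,A_0')$ end at a configuration $\gamma$ with no outgoing move. Since out-degrees are at most one, every configuration of $\Gamma$ leads to $\gamma$. Such a configuration has at most one more letter than $\gamma$, and at most two controls. Hence $\Gamma$ is finite. ∎

**Proof of Lem. 13.** Fix a value of $\beta$, and let $\phi_{AA'}$ be its conditional probability given $(A,A')$. For an arc $(A,C)$, let $M_{AC}$ be the stochastic matrix $P(C\mid A)$. Let $M_u$ be the product of these matrices along a walk $u$.

By (1), we have $\beta\perp A\mid C,A'$ and $C\perp A'\mid A$. Therefore

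$$\phi_{AA'}=(M_{AC}\otimes \mathrm{Id})\,\phi_{CA'}$$

for arcs of $Z^1$, and symmetrically for arcs of $Z^2$. Consequently the function $(M_u\otimes M_{u'})\phi_{AA'}$, where $A,A'$ are the tops of $(u,u')$, is the same for adjacent configurations. On $\Gamma$ it equals $\phi_{A_0A_0'}$.

All entries of the finitely many matrices $M_{AC}$ are at least some $\varepsilon>0$. Each matrix thus multiplies the oscillation of a function by at most $1-\varepsilon$. For every $(u,u')\in\Gamma$, the oscillation of $\phi_{A_0A_0'}$ is at most $(1-\varepsilon)^{|u|}$ in its first argument and at most $(1-\varepsilon)^{|u'|}$ in its second. So $\phi_{A_0A_0'}$ is constant. ∎

### A.3 Proof of Lem. 15

**Step 1: a density close to uniform.** Take a sign $\sigma_u$ for every nonempty prefix $u$ of a walk occurring in $\Gamma$. The variable $A\in Z$ is the vector of those $\sigma_u$ whose top is $A$. If there are none, $A$ is an independent fair sign. The variables $K,a,g_j$ are signs. Let $u^-$ denote $u$ without its top.

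For $\theta,\delta>0$, define

$$s_e=\sum_{u\text{ ending with the arc }e}\sigma_{u^-}\sigma_u,\qquad \rho_i=1+\theta\sum_{e\text{ in }Z^i}s_e,$$

$$f_{AA'}=\delta\sum_{\substack{(u,u')\in\Gamma\\ \text{with tops }\{A,A'\}}}\theta^{-|u|-|u'|}\,\sigma_u\sigma_{u'} .$$

For $e=(A,C)$ and $A'\in R_e$, put $d_{e,A'}=\theta s_ef_{CA'}-f_{AA'}$.

Appending $C$ is a bijection from the configurations of $\Gamma$ with tops $\{A,A'\}$ to those with tops $\{C,A'\}$ whose walk ends with $e$. So the terms of $\theta s_ef_{CA'}$ in which the two coordinates of $C$ coincide add up to exactly $f_{AA'}$. It follows that every monomial of $d_{e,A'}$ involves all three variables $A,C,A'$, and no others.

Let $F$ be the sum of the $f_{AA'}$ over valid pairs and of all the $d_{e,A'}$. Write $g=g_1$ and $\sigma=\sigma_{A_0}\sigma_{A_0'}$, and define

$$\rho=\Big[\rho_1\rho_2(1+\delta gK)(1+\delta aK)+gF+\delta a\sigma\Big]\prod_{j=1}^m(1+\delta g_jg_{j+1}).$$

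Take $\delta=\theta^{L+1}$, where $L=\max_\Gamma(|u|+|u'|)$. As $\theta\to0$, this is a probability density that tends uniformly to $1$. It has property 3 of the lemma.

Averaging out a variable deletes the monomials that involve it. We obtain the following margins, where $e=(A,C)$. The second row uses that $R_e$ contains no arc.

| Variables | Marginal density |
|---|---|
| $Z,K$ | $\rho_1\rho_2$ |
| $A,C,R_e,K,g$ | $(1+\theta s_e)\big(1+\delta gK+g\sum_{A'\in R_e}f_{CA'}\big)$ |
| $a,A,C,K,g$ | $(1+\theta s_e)(1+\delta gK)(1+\delta aK)$ |
| $a,A_0,A_0',g$ | $(1+\delta g\sigma)(1+\delta a\sigma)$ |

Hence $Z^1$, $Z^2$ and $K$ are independent. Writing $\mathrm{pa}$ for parents in $\mathcal H$, we also have

$$(g,R_e)\perp A\mid C,K, \tag{2}$$

$$g\perp E_j\setminus\mathrm{pa}(g_j)\mid\mathrm{pa}(g_j)\qquad(1\le j\le m). \tag{3}$$

The signs $a$ and $g_{m+1}$ are fair, and $\mathbb E[a\,g_{m+1}]=\delta^{m+2}$.

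**Step 2: the constraints of $\mathcal H$.** Let $S$ be a nonempty ancestral set of $\mathcal H$. Its heads are pairwise adjacent. Let $J$ be the c-component of the induced graph that contains them. If $S$ has no heads, fix any c-component $J$. Put

$$W=S\setminus J,\qquad N=W\cap\mathrm{pa}(S).$$

By Lem. 2(a), every SCM compatible with $\mathcal H$ satisfies

$$J\perp W\setminus N\mid N. \tag{4}$$

Call $S$ *free* if $W=N$. We check that $\rho$ satisfies (4) for each $S$ that is not free.

Suppose $S$ has no heads. Then $a\notin S$, since $a$ is adjacent to all other roots. Each of $S\cap Z^1$ and $S\cap Z^2$ is a clique, so (4) follows from the independence of $Z^1,Z^2,K$.

Suppose $S$ has heads. Then $W\subseteq E_j$ for every head $g_j\in S$. In particular $g_{m+1}\notin S$, as otherwise $S$ would be free. The heads are jointly independent of the roots given $g$, so it suffices to prove (4) with the heads in $J$ replaced by $g$. There are two cases.

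- *Case $a\in W$.* Then $J$ contains no roots, and $\mathrm{pa}(g_j)\subseteq N\subseteq W\subseteq E_j$ for any head $g_j\in S$. So (3) implies (4).
- *Case $a\notin W$.* Pick $A\in W\setminus N$. Every head in $S$ belongs to an arc leaving $A$. If $e=(A,C)$ is such an arc, then $C\in S$ is adjacent to $A$, so $C\in W$. Thus $C\in E_j$ for every head in $S$, which leaves only the head of $e$. Moreover $a\notin S$, since $a$ is adjacent to $A$. It follows that $W=\{A,C,K\}$ and $N=\{C,K\}$, and that the roots in $J$ lie in $R_e$. So (2) implies (4).

**Step 3: realizing the density.** We perturb the uniform distribution along characters, in the manner of Evans (2018). A *character* is a nonempty product of coordinates. Call it *free* if the ancestral closure of the variables it involves is a free set.

Two positive laws that satisfy (4), and give the same mean to every free character, are equal. To see this, compare their margins by induction over ancestral sets $S$. If $S$ is not free, then

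$$P_S=P_{J\cup N}\,P_W/P_N,$$

and the three sets on the right are smaller ancestral sets. If $S$ is free, each character on $S$ either is free or lives on a smaller ancestral set. It therefore suffices to build an SCM that matches $\rho$ on the free characters.

Let $\chi$ be free, and let $J_\chi$ be the set $J$ of its closure. For $v\in J_\chi$, let $\psi_v$ be the factor of $\chi$ belonging to $v$. If $\chi$ does not involve $v$, let $\psi_v$ be any coordinate of $v$. The product $\chi\prod_{v\in J_\chi}\psi_v$ involves only parents of heads in $J_\chi$. Hence

$$\chi=\prod_{v\in J_\chi}\psi_v\varphi_v,$$

where each $\varphi_v$ is a possibly empty product of coordinates of parents of $v$.

For each free $\chi$, fix a bidirected spanning tree of $J_\chi$. Put a fair *flag*, up or down, on each vertex and edge of this tree, and a fair sign on each edge. All these variables are independent, also across different $\chi$.

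A vertex $v\in J_\chi$ is *called* by $\chi$ if its own $\chi$-flag and the $\chi$-flags on its incident edges are up. It *runs* $\chi$ if it is called by $\chi$ and by no other character. A vertex that runs nothing draws a private uniform value. A vertex that runs $\chi$ draws its value from the density

$$1+t_{\chi,v}\,\psi_v\varphi_v\cdot(\text{product of its incident }\chi\text{-signs}).$$

Here $t_{\chi,v}=t_\chi\in(-1,1)$ at one chosen vertex of $J_\chi$, and $t_{\chi,v}=1$ at the others.

Every nonempty proper subset of the vertices of a tree has a boundary edge. Averaging over the signs therefore gives the joint density

$$\mathbb E_{\text{flags}}\prod_\chi\Big(1+t_\chi\,\chi\,\mathbb 1\{\text{all of }J_\chi\text{ run }\chi\}\Big).$$

The means of the free characters form a polynomial map of $t=(t_\chi)$ that vanishes at $t=0$. Its derivative there is diagonal, with the positive entries $\Pr(\text{all of }J_\chi\text{ run }\chi)$. By the inverse function theorem, its image contains a neighborhood of zero. So for small $\theta$ some $t$ generates $\rho$. This SCM has properties 1 and 3.

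**Step 4: the sign $\pi$.** When $a$ runs nothing, let it output $\pi$ times a private sign of mean $1/2$. The law of the endogenous variables is unchanged, and $\mathbb E[\pi a]>0$.

With positive probability all flags are down, which gives property 2. The head $g_{m+1}$ is a function of $a$ and of exogenous variables that do not feed $a$. Hence $g_{m+1}\perp\pi\mid a$, and

$$\mathbb E[\pi g_{m+1}]=\mathbb E[\pi a]\,\mathbb E[a\,g_{m+1}]>0 .\qquad∎$$

### A.4 Proof of Thm. 9(a)

Build $\mathcal G$ from the stack system of Lem. 12. Suppose the machine halts, so that Lem. 15 applies. Define a distribution $P^*$ as follows.

- Draw $(\pi,Z^+,a,g_1,\dots,g_{m+1})$ from $P^\circ$.
- Give each pin a sign, its *share*. The shares are uniform subject to two conditions: those of $b$ and $r_m$ have product $g_{m+1}$, and all the others have product $\pi$.
- Give the tail of each channel an independent uniform cipher, in a group large enough for the messages below. The variable $c_j$ consists of its cipher alone.
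- Let $X$ be the product of the left shares times a private sign of mean $1/2$. Define $Y$ in the same way from the right shares.

The law $P^*$ of the observed variables is strictly positive. We have $\mathbb E X=0$ and $\mathbb E[XY]=\frac14\mathbb E[\pi g_{m+1}]>0$, so $\mathrm{TV}\ne0$.

We now generate $P^*$ in two ways. Both models keep all arrows into $X$ and $Y$ and all edges within pairs. The cipher of an omitted channel is drawn privately.

**A model whose open paths stay in $B_2$.** Keep the rule edges, $r_m\leftrightarrow b$, the 2-edges, (F2) and (F3).

Run the SCM of Lem. 15. For $j\le m$, the vertex $c_j$ receives the parents of $g_j$ and the exogenous variables that $g_j$ shares with roots and earlier heads. It forwards them through its channel. The vertex $b$ computes $g_{m+1}$ and shares it with $r_m$.

The other pins form two sets connected by bidirected edges. One is

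$$\Theta=\mathsf h\cup\mathsf z\cup\{r_0,\dots,r_{m-1}\}\cup\bigcup_{i\notin I}(\mathsf q_i\cup\mathsf p_{i+1}\cup\mathsf e_i), \tag{5}$$

and the other contains $\mathsf k$. Put fair signs on $\mathsf h^2\leftrightarrow a$ and $\mathsf k^2\leftrightarrow a$, and let $a$ use their product as $\pi$. Share each of the two signs over the corresponding set. This generates $P^*$.

The only covariates that are ancestors of $X$ or $Y$ are the pins and $a$, and each has a single child. An open path therefore consists of a bidirected edge between the two sides, continued by arrows. That edge is a 2-edge, or an edge of (F2) continued by $a\to b\to Y$. So every open path stays in $B_2$.

**A model whose open paths stay in $B_1$.** Keep the edges within $Z$, the relay edges, the 1-edges, (F1) and (F3).

Generate $Z^+$ by its mechanisms from Lem. 15, treating as private the exogenous variables it shared with other vertices. The pin $l_0$ reads $Z^+$ and draws $(a,g_1)$ from their conditional law. It sends the first value to the vertex $a$ and the second, through $r_0$, to the vertex $g_1$.

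For $j\ge1$, the pin $l_j$ reads $g_j$, draws $g_{j+1}$, and sends it to $r_j$. If $j<m$, then $r_j$ forwards it to the vertex $g_{j+1}$. The pin $r_m$ shares it with $b$. By property 3 of Lem. 15, these values have the correct joint law.

Each $l_j$ shares the randomness of its draw with $\mathsf w^1$, which also reads $Z^+$. Thus $\mathsf w^1$ can recompute all these values and draw $\pi$ from its conditional law under $P^\circ$.

A sign on $\mathsf s_i^1\leftrightarrow D_i$ can be forwarded through $D_i\Rightarrow\mathsf w^1$, so it acts as a sign on an edge between $\mathsf s_i^1$ and $\mathsf w^1$. With these extra edges, the pins other than $b$ and $r_m$ are connected by bidirected edges. Share $\pi$ over them. This generates $P^*$.

In this model the $c_j$ are isolated and $a$ has no children. Every other vertex of $B_2$ has just two edges: an arrow into $X$ or $Y$, and a bidirected edge to a pin whose only child is that same endpoint. So no vertex of $B_2$ lies on an open path.

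In both models every exogenous variable feeds at most two mechanisms. The distribution $P^*$ is ambiguous, and Lem. 5 completes the proof. ∎

### A.5 Proof of Thm. 9(b)

Suppose the machine does not halt. Assume, for a contradiction, that $\mathcal M_1,\mathcal M_2\in\Omega^{\mathcal G}$ generate the same distribution with $X\not\perp Y$, and that the covariates on every open path of $\mathcal M_k$ lie in $B_k$.

**Step 1: a set of pins common to both models.** By positivity, the conditional law of $X$ given all covariates is defined on the whole product space. Let $L^*$ be the set of covariates on which it really depends. By Lem. 2(a), these are parents of $X$ in both models. Define $R^*$ in the same way for $Y$.

Since $X\perp Y$ given the covariates, we have $L^*\not\perp R^*$. Choose a minimal $T\subseteq L^*\cup R^*$ whose left and right parts are dependent. Then $T$ has pins on both sides.

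The set $T$ cannot be split into two independent nonempty parts. Otherwise, by minimality, the left and right halves of each part would be independent, and hence so would those of $T$.

Call a vertex *active* in $\mathcal M_k$ if it is an ancestor of $T$ there. Call an edge of $\mathcal M_k$ *used* if both its ends are active. By Lem. 2(a),

$$\text{in each model, the used edges connect all active vertices.} \tag{6}$$

A pin of the frame has no child among the covariates, so it is active only if it lies in $T$. The same holds for $b$ and $r_m$. A used $k$-edge thus gives an open path through $B_k$. Hence $\mathcal M_1$ uses no 2-edge, and $\mathcal M_2$ uses no 1-edge.

The only child of $a$ is $b$. A used edge of (F2) would therefore give an open path through $a\in B_2$, so $\mathcal M_1$ uses neither of them.

**Step 2: $T$ meets every $\mathsf p_i$ and $\mathsf q_i$.** By Lem. 2(b), in $\mathcal M_2$ a collider-free path of used edges joins a left pin of $T$ to a right pin of $T$. It extends to an open path, so it lies in $B_2$. It therefore contains a 2-edge, or one of $\mathsf h^2,\mathsf k^2$.

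Inspecting the list of 2-edges, we see that $T$ meets some $\mathsf p_i$ or $\mathsf q_i$, or meets $\mathsf k$, or meets

$$\Phi=\mathsf h\cup\mathsf o\cup\bigcup_{i\in I}\mathsf e_i .$$

Suppose $T$ meets no $\mathsf p_i$ or $\mathsf q_i$. Then no used edge of $\mathcal M_1$ leaves $\mathsf k$ or $\Phi$. By (6), $T\subseteq\mathsf k$ or $T\subseteq\Phi$. The first is impossible, since $T$ has a right pin. In the second case $T$ meets $\mathsf h$, the only left pair in $\Phi$. But $\mathsf z$ and $a$ are then inactive, so no used edge of $\mathcal M_2$ leaves $\mathsf h$. This gives $T\subseteq\mathsf h$, which is again impossible.

The only 1-edge at $\mathsf p_i$ leads to $\mathsf q_i$, and the only 2-edge at $\mathsf q_i$ leads to $\mathsf p_{i+1}$. Applying (6) alternately in the two models, we find that $T$ meets all these pairs.

**Step 3: forced attachments.** Consider the set $\mathsf p_i\cup\mathsf q_i\cup\mathsf s_i$, enlarged by $\Phi\cup\mathsf k$ when $i=0$. It meets $T$, and it does not contain $T$ because $n\geq2$. The only edge leaving it that $\mathcal M_1$ can use is $\mathsf s_i^1\leftrightarrow D_i$. Hence

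$$\text{in }\mathcal M_1,\text{ every }D\in Z^+\text{ is active and has a bidirected edge to some }\mathsf s_i^1\in T. \tag{7}$$

Apply the same argument in $\mathcal M_2$ to $\mathsf q_i\cup\mathsf p_{i+1}\cup\mathsf e_i$, enlarged by $\mathsf f_i$ when $i\in I$. It shows that the edge of (F3) from this set to $\lambda_i$ is used.

So in $\mathcal M_2$ every $l_j$ is active and has a bidirected edge to some left pin $\mathsf f_i^1\in T$. Then $l_j$ is not an ancestor of $Y$, as that would give an open path through $B_1$. Symmetrically, each $r_j$ with $j<m$ is active and is not an ancestor of $X$. It is therefore an ancestor of $Y$.

The children of $l_j$ among the covariates are $r_j$ and, for $j=0$, also $a$. Each of these is an ancestor of $Y$ if it is active. So $l_j$ can be active only by lying in $T$. For $j<m$, a directed path from $r_j$ to another pin passes through $l_{j+1}\in T$, and would make $r_j$ an ancestor of $X$. We conclude that

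$$l_0,\dots,l_m,\ r_0,\dots,r_{m-1}\in T. \tag{8}$$

Now let $v\in Z^+\cup\{g_1,\dots,g_m\}$ be active in either model. Follow a directed path from $v$ to $T$ as far as its first pin. That pin is $\mathsf w^1$ or some $l_j$, and it lies in $T$. Adding its arrow into $X$ gives a directed path, which we call a *left exit* of $v$.

A used edge $v\leftrightarrow b$ and a left exit of $v$ would form an open path visiting both $B_1$ and $B_2$. Thus

$$\text{neither model uses an edge }v\leftrightarrow b\text{ with }v\in Z^+\cup\{g_1,\dots,g_m\}. \tag{9}$$

**Step 4: the bottleneck in $\mathcal M_2$.** By (8), $\mathcal M_2$ has no edge between $l_j$ and $r_j$ for $j<m$, and it uses none for $j=m$. It also uses no edge between $r_j$ and $g_{j+1}$, since a left exit of $g_{j+1}$ would complete an open path through $B_1$.

The set $\Theta$ in (5) meets $T$ and does not contain it. The only edge leaving $\Theta$ that $\mathcal M_2$ can still use is $\mathsf h^2\leftrightarrow a$. By (6), $a$ is active in $\mathcal M_2$. So $\mathcal M_2$ contains $a\to b$, and $b\in T$.

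Let $\beta=T\cap\{b,r_m\}$. By (9), the only used edge of $\mathcal M_2$ between $\beta$ and the other active vertices is $a\to b$. Lem. 2(a) gives $\beta\perp T\setminus\beta\mid a$. By Step 1, $\beta\not\perp T\setminus\beta$. Hence

$$\beta\not\perp a\qquad\text{and}\qquad a\not\perp T\setminus\beta. \tag{10}$$

**Step 5: the rules in $\mathcal M_2$.** In $\mathcal M_2$ the vertices $r_0,\dots,r_{m-1}$ have no parents. Neither does $a$, because $l_0$ is not an ancestor of $Y$.

For $e_j=(A,C)$ and $A'\in R_{e_j}$, apply Lem. 2(a) with $S'=\{A,C\}$ and $S''=\{A',K,c_j,r_{j-1},g_j\}$. The only possible edge between these sets is $C\to c_j$. Thus

$$(g_j,A')\perp A\mid C. \tag{11}$$

Likewise, $S'=\{a,A_0,A_0'\}$ and $S''=\{c_1,r_0,g_1\}$ give

$$g_1\perp a\mid A_0,A_0'. \tag{12}$$

We also have $A'\perp(A,C)$, since these vertices have no parents and $A'$ is adjacent to neither $A$ nor $C$.

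**Step 6: the relay in $\mathcal M_1$.** Suppose $\mathcal M_1$ contains $a\to b$. The other neighbors of $a$ in $\mathcal G$ are $l_0,\mathsf h^2,\mathsf k^2$ and the vertices of $Z^+$. An edge between $a$ and an active one among them would give an open path through $a\in B_2$. So $a$ has no parent and no edge to an ancestor of $T\setminus\beta$. Then $a\perp T\setminus\beta$, contradicting (10). Hence $a\to b$ is absent from $\mathcal M_1$.

Next, suppose $c_k$ is an ancestor of $\beta$ in $\mathcal M_1$. Then the model contains the path

$$c_k\to g_k\to l_k\to r_k\to Y.$$

An arrow $D\to c_k$ would extend this, by (7), to an open path beginning with $X\leftarrow\mathsf s_i^1\leftrightarrow D$. Since $c_k\in B_2$, the vertex $c_k$ has no parents.

Consequently, a left exit of an active $v\in Z^+\cup\{g_1,\dots,g_{k-1}\}$ avoids the displayed path. An edge $v\leftrightarrow c_k$ would again create an open path through $c_k$, so there is no such edge.

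Let $S$ consist of $Z^+$, $l_0$, $a$ and the ancestors of $\beta$ in $\mathcal M_1$. This set is ancestral and contains no pin of the frame. All its vertices except $a$ are active. For $1\le j\le m$, put

$$S_j=S\cap\Big(\{l_j,r_j,b\}\cup\bigcup_{j<k\le m}\{c_k,g_k,l_k,r_k\}\Big)\supseteq\beta .$$

By (9) and the exclusions just proved, the only possible edge between $S_j$ and $S\setminus S_j$ is $g_j\to l_j$. If there were no edge, Lem. 2(a) would give $\beta\perp a$, contradicting (10). So $g_j\in S$, and Lem. 2(a) gives

$$\beta\perp(a,Z)\mid g_j\qquad(1\le j\le m). \tag{13}$$

**Step 7: the contradiction.** By (13), the relations (11) and (12) remain true with $\beta$ in place of $g_j$ and $g_1$. The first of these gives the hypothesis (1). The machine does not halt, so Lem. 12 and Lem. 13 yield $\beta\perp(A_0,A_0')$. Together with $\beta\perp a\mid A_0,A_0'$, this gives $\beta\perp a$, contradicting (10). There is therefore no ambiguous distribution.

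**Step 8: continuous measures.** Steps 1–7 used only positivity and the independences that Lem. 2(a) gives for the two diagrams.

Fix the state spaces. For a subgraph $\mathcal G'$ of $\mathcal G$ on the same vertices, those independences amount to finitely many polynomial equations in $P$. Let $\Delta_{\mathcal G'}$ be the sum of the squares of these polynomials. Let $\Delta_k$ be the product of $\Delta_{\mathcal G'}$ over all $\mathcal G'$ with no open path through $B_k$.

Then $\Delta_k=0$ whenever $Q_{\Pi(B_k)}(\mathcal M)=0$. By Steps 1–7, $\Delta_1=\Delta_2=0$ implies $\mathrm{TV}=0$ for every positive $P$. Define

$$\mu_k=\mathrm{TV}\cdot\frac{\Delta_k}{\Delta_1+\Delta_2},$$

with $\mu_k=0$ where the denominator vanishes. These measures are admissible and semialgebraic, and they sum to $\mathrm{TV}$. Since $|\mu_k|\le|\mathrm{TV}|$, they are continuous also where the denominator vanishes. ∎
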